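# The Privacy Horizon of Boosted Ensembles of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Henecka (2020) make boosted decision trees differentially private by calibrating noise to the effect of one example on a split score, all other weights being fixed. When the leveraging coefficients are computed without noise, as in one of their two variants, one example moves every weight. We determine how fast this effect grows. After $T$ rounds on $m$ examples, with the *same* weak classifiers in both runs, it can reach $e^{\Omega(\sqrt T)}/m$ for every proper loss meeting a mild regularity condition. This is tight for the Matsushita and log losses. For the square loss, and for the M$\alpha$-loss with $0<\alpha<1$, the growth is $e^{\Theta(T)}/m$. As a result, their calibration holds for $\Theta(\log^2 m)$ rounds when $\alpha=1$ and for $\Theta(\log m)$ rounds otherwise. Past this horizon privacy can fail completely: we construct two samples, differing in one label, that the selected splits alone distinguish with probability $1-o(1)$.

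## 1 Introduction

A booster reweights its sample at every round, so a private booster must control how far one example can move the weights. Existing analyses do so by design. Dwork et al. (2010) privatize the auxiliary state used to cap the weights. Bun et al. (2020) require a *slick* reweighting rule, which gives close weights on neighboring samples for every fixed sequence of weak classifiers. Their rule uses a data-independent step, and Asadi et al. (2022) follow this approach for trees.

Nock and Henecka (2020), hereafter NH, keep the adaptive steps of classical boosting. Their weights come from a proper loss and lie in $[0,1]$, and each leveraging coefficient is proportional to the current edge. They bound the sensitivity of a split score when the other examples keep their weights, and they introduce the M$\alpha$-loss to tune that bound. Their utility theorem covers at most $\log m$ trees, a limit they suggest can be relaxed to a low-degree polylogarithm.

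NH (Section 6) offer two treatments of the coefficients. The first multiplies them into the leaves before noise is added. If this noisy product drives the weight update, the other examples do keep their weights, and our lower bounds do not apply. The second adds no noise to the coefficients. We ask for how many rounds the sensitivity bound then survives, even if the coefficients are never published.

This is a question of algorithmic stability. On smooth convex losses, the effect of one example grows polynomially for gradient descent (Hardt et al., 2016) and, in expectation, for randomized coordinate descent (Wang et al., 2021). Attia and Koren (2021) show that it grows exponentially for Nesterov's method. For AdaBoost with a stable weak learner, Kutin and Niyogi (2001) give upper bounds that grow at least exponentially in $T$. Chen et al. (2018, Section 6.2) ask for a characterization of the stability of boosting. We know of no earlier matching bounds for a booster with bounded weights and adaptive steps.

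**The first contribution** is such a pair of bounds. Every regular proper loss can amplify the effect of one example by $e^{\Omega(\sqrt T)}$. Smooth losses do no worse, while losses whose weight function has a kink amplify it by $e^{\Theta(T)}$. We borrow from Attia and Koren the idea of alternating between high and low curvature. They build the objective around the run and exploit momentum. Here the loss is given and there is no momentum, so the construction must be carried by the data.

**The second contribution** locates the horizon of the M$\alpha$-loss. For fixed $\alpha$, the sensitivity bound of NH remains asymptotically valid throughout their range $T\le\log m$. That range extends to order $\log^2m$ if $\alpha=1$, and by no more than a constant factor if $\alpha<1$.

**The third contribution** shows that the failure can occur on typical runs. On a fixed sample with $O(\log^2m)$ binary attributes, the exponential mechanism follows the amplifying sequence by itself and then reveals a label.

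Section 2 gives definitions, Sections 3 to 5 take the contributions in order, and Section 6 concludes. All proofs are in the appendix.

## 2 Definitions

▷ **Samples.** A sample $S$ has $m$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$. Two samples are *neighbors* if they differ in one example. Logarithms are natural. In lower bounds, $m$ is large and, for convenience, odd.

▷ **Losses.** A symmetric proper loss is described by its Bayes risk $L:[0,1]\to[0,1]$. This function is continuous, concave and symmetric about $1/2$, with $L(0)=0$ and $L(1/2)=1$. The convex surrogate and the *weight function* are
$$F(z)=\max_{u\in[0,1]}\{L(u)-uz\},\qquad w=-F'.$$
We assume that $w$ is $K$-Lipschitz, which by convex duality means that $L$ is $(1/K)$-strongly concave. We have $F\ge0$ and $F(0)=1$. The function $w$ is nonincreasing, takes values in $[0,1]$, and satisfies $w(z)+w(-z)=1$. Its *slopes* are the ratios $(w(z)-w(z'))/(z'-z)\in[0,K]$.

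**Definition.** The loss is

- *regular* if the slopes are at least some $k>0$ on some interval, and their supremum on $(-\infty,z]$ tends to $0$ as $z\to-\infty$;
- *kinked* if it is regular and, for some $z_*<0$ and $0<\ell<|z_*|$, $w$ is constant on one of $[z_*-\ell,z_*]$ and $[z_*,z_*+\ell]$ and has slopes at least $k$ on the other;
- *smooth* if $w\in C^3$, $w'<0$, $w'''$ is bounded, and $|w''|\le B|w'|$ for some $B$.

Smooth losses are regular, because $|w'(z)|\le e^B(w(z)-w(z+1))$. The log loss, with $w(z)=1/(1+2^z)$, is smooth. The square loss, whose $w(z)$ is $1/2-z/8$ clipped to $[0,1]$, is kinked.

The M$\alpha$-loss has $L(u)=2\alpha\sqrt{u(1-u)}+2(1-\alpha)\min\{u,1-u\}$. For $\alpha\in(0,1]$, NH (Section 4) compute
$$w(z)=\frac12\Big(1-\frac{v}{\sqrt{\alpha^2+v^2}}\Big),\qquad v=\operatorname{sign}(z)\max\{|z|/2-(1-\alpha),\,0\}. \tag{1}$$
Here $K=1/(4\alpha)$. For $\alpha<1$ the loss is kinked at $z_*=-2(1-\alpha)$. For $\alpha=1$ it is Matsushita's loss, which is smooth with $B=3/4$.

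▷ **Boosting.** Fix a step size $0<a\le1/K$. The step sizes of NH, after scaling predictions to $[-1,1]$, satisfy $a\le2\alpha$. Start from $H_1=0$. Given a weak classifier $h_t$ with values in $[-1,1]$, set
$$\mathrm{edge}_t(h)=\frac1m\sum_i w\big(y_iH_t(x_i)\big)\,y_ih(x_i),\qquad \beta_t=a\cdot\mathrm{edge}_t(h_t),\qquad H_{t+1}=H_t+\beta_th_t .$$
The *margin* of example $i$ is $y_iH_t(x_i)$, and its *weight* is $w$ applied to the margin. This is the booster of NH, in the form used in their convergence proof. Primes on coefficients and margins refer to a run on a neighbor $S'$.

**Definition.** The *drift* is
$$\Lambda(T,m)=\sup\sum_{t\le T}|\beta'_t-\beta_t|,$$
where the supremum is over neighbors $S,S'$ and over sequences $h_1,\dots,h_T$ shared by both runs.

The drift bounds $\sup_x|H'_{T+1}(x)-H_{T+1}(x)|$. When the $h_t$ are distinct coordinates of a cube, as in our lower bounds, this supremum equals $\sum_t|\beta'_t-\beta_t|$.

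▷ **Differential privacy.** An algorithm is $\varepsilon$-DP if, on neighbors, the probabilities of every event are within a factor $e^\varepsilon$. Let $\phi(x,y)=(x+y)L(x/(x+y))$, with $\phi(0,0)=0$. The *score* $\Phi_t$ of a partition is the sum over its parts of $\phi(W^+,W^-)$, where $W^\pm$ is the total weight of class $\pm1$ in the part at round $t$. The sensitivity bound of NH is
$$\Delta=1+\phi(1,m),$$
which equals $3+2\alpha(\sqrt m-1)$ for the M$\alpha$-loss.

Trees of depth one suffice for our lower bounds. The algorithm **StumpBoost** runs the booster on a cube $\{-1,1\}^n$. At round $t$ it takes $h_t$ to be a coordinate $g$, drawn with probability proportional to
$$\exp\Big(-\frac{\varepsilon\,\Phi_t(g)}{2T\Delta}\Big).$$
This is the exponential mechanism (McSherry and Talwar, 2007), applied to splits as in Friedman and Schuster (2010) and NH. Its *nominal* budget is $\varepsilon$. It outputs only the selected coordinates.

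## 3 The Rounds vs Privacy Dilemma

We start with upper bounds.

**Theorem 1.** *Every loss satisfies $\Lambda(T,m)\le\frac{2}{Km}(1+aK)^T$. Every smooth loss satisfies*
$$\Lambda(T,m)\le\frac{aT(2+aKT)}{m}\exp\big(B\sqrt{aT/2}\big).$$

The square root appears because each update is nonexpansive in a norm given by the current curvature. That norm changes only as the margins move, and they move by $O(\sqrt{aT})$ in total. The next theorem shows that both exponents have the right order.

**Theorem 2.** *For every regular loss there are $c,C>0$ such that, for all $a\le1/K$ and all $T$ with $aT\ge C$,*
$$\Lambda(T,m)\ge c\,\min\Big\{\frac{e^{c\sqrt{aT}}}{m},\,1\Big\}.$$
*If the loss is kinked, then also*
$$\Lambda(T,m)\ge c\,\min\Big\{\frac{e^{c\,aT}}{m},\,\frac1{\log m}\Big\}.$$

Together the two theorems give the following picture.

| Loss | Examples | $m\Lambda(T,m)$ | Range |
|---|---|---|---|
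| smooth | Matsushita, log | $e^{\Theta(\sqrt{aT})}$ | $C\le aT\le\log^2m$ |
| kinked | square, M$\alpha$ with $0<\alpha<1$ | $e^{\Theta(aT)}$ | $C\le aT\le\log m$ |

Only the product $aT$ matters, so taking more and smaller steps does not help.

The construction uses three groups of examples. One sits where $w$ is steep, so a discrepancy between its margins in the two runs changes the coefficient. The other two sit where $w$ is flat and absorb the change without reacting. For each unit of discrepancy that the first group loses, each of the others gains one. The groups then exchange roles. In general an exchange means travelling a constant distance, which allows order $\sqrt{aT}$ exchanges. At a kink the steep and flat regions touch, which allows order $aT$.

Drift translates into privacy loss.

**Theorem 3.** *Fix a regular loss with $\Delta\le m/\log^5m$. There are $c,C>0$ such that the following holds if $aT\ge C\log^2m$, or if the loss is kinked and $aT\ge C\log m$. On a suitable cube, StumpBoost is not $\varepsilon'$-DP for any*
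$$\varepsilon'<\frac{c\,\varepsilon\, m}{T\Delta\log^2m}.$$
*The same holds if each stump is given leaf values that are perturbed by Laplace noise, clamped to $[-1,1]$ and published before $\beta_t$ is computed.*

All the losses named above have $\Delta=O(\sqrt m)$. For a fixed step size, no loss covered by the theorem keeps the privacy parameter within a constant factor of $\varepsilon$ for all $T\le\lceil C\log^2m/a\rceil$.

## 4 The Horizon of the M$\alpha$-loss

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $a\in(0,2\alpha]$, and use the M$\alpha$-loss.*

1. *Given the earlier weak classifiers, the score of any partition at a round $t\le T$ differs between neighbors by at most $\Delta+m\Lambda(T,m)/\alpha$.*
2. *This bound is $(1+o(1))\Delta$, and StumpBoost is $(1+o(1))\varepsilon$-DP, if $T\le\log m$, or if $\alpha=1$ and $T\le0.4\log^2m$.*
3. *For a suitable constant $C$, let $T=\lceil C\log m\rceil$ if $\alpha<1$ and $T=\lceil C\log^2m\rceil$ if $\alpha=1$. Then, on a suitable cube, the privacy parameter of StumpBoost is $\Omega(\varepsilon\sqrt m/\log^4m)$.*

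The sensitivity bounds in parts 1 and 2 apply to trees of any depth. Lowering $\alpha$ reduces sensitivity within a round, which is its purpose in NH. But it also creates a kink, and the horizon drops from order $\log^2m$ to order $\log m$.

The convergence guarantee of NH for ensembles needs $T=\Omega(1/\gamma^2)$ rounds when the edges are $\gamma$. Within the horizon it therefore covers only $\gamma=\Omega(1/\log m)$ for $\alpha=1$, and only $\gamma=\Omega(1/\sqrt{\log m})$ for $\alpha<1$.

## 5 Privacy and Boosting: Recovering a Label

Theorem 3 uses one sequence of splits, which might be very unlikely. It leaves room for approximate DP, or for privacy on runs where the selected splits are clearly the best. The next result rules out both.

**Theorem 5.** *Fix a smooth loss with $\Delta\le m/\log^5m$ and a step size $a\le1/K$. There are samples $S,S'$ on $O(\log^2m)$ binary attributes that differ only in one label, a round $t^*=O(\log^2m)$, and attributes $g_1,\dots,g_{t^*-1}$ and $g^+\ne g^-$ with the following properties.*

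1. *For all $T\ge t^*$ and $\varepsilon>0$, StumpBoost begins with $(g_1,\dots,g_{t^*-1},g^+)$ on $S$ and with $(g_1,\dots,g_{t^*-1},g^-)$ on $S'$, each with probability at least*
$$1-O(\log^4m)\exp\Big(-\Omega\Big(\frac{\varepsilon m}{T\Delta\log^2m}\Big)\Big).$$
2. *At each of these rounds, in both runs, the edge of the selected attribute exceeds the absolute edge of every other attribute by $\Omega(1/\log m)$.*

Take Matsushita's loss, $T=t^*$ and $\varepsilon=\log^5m/\sqrt m$. The nominal budget tends to zero, yet the last split reveals the label with probability $1-o(1)$. For large $m$, the algorithm is therefore not $(\varepsilon',\delta)$-DP for any fixed $\varepsilon'$ and $\delta<1$. Unlike Theorem 3, this theorem is proved only for the fixed leaf values $\pm1$.

## 6 Conclusion

Bounded weights control the direct effect of an example on a split. They do not control its indirect effect through adaptive coefficients, which grows as $e^{\Theta(\sqrt{aT})}$ for smooth proper losses and as $e^{\Theta(aT)}$ for kinked ones. With noiseless coefficients, the sensitivity analysis of NH extends to order $\log^2m$ rounds and no further. Longer runs need another safeguard, such as data-independent coefficients or coefficients that are privatized before they enter the weights. Our bounds are worst-case and asymptotic, and the best constants in the exponents remain open.

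# Appendix on Proofs

**Contents.** A: Theorem 1. B: two lemmata for the lower bounds. C to F: Theorems 2 to 5.

Throughout, $d_t=\beta'_t-\beta_t$, $d_0=0$ and $P_t=\sum_{s<t}|d_s|$. At round $t$, the two margins of an example common to $S$ and $S'$ differ by at most $P_t$.

The function $\phi$ is concave, nonnegative and positively homogeneous, hence nondecreasing in each argument. For $\omega\in[0,1]$ and $y\le m$, concavity gives $\phi(x+\omega,y)-\phi(x,y)\le\phi(\omega,y)\le\phi(1,m)$. By symmetry of $\phi$,
$$\text{adding one example raises a score by an amount in }[0,\Delta]. \tag{2}$$

## A Proof of Theorem 1

We have $|d_t|\le aKP_t+2a/m$. So $P_t+2/(Km)$ grows by a factor at most $1+aK$ per round, which proves the first bound.

For the second, let $\mathbb E_\lambda$, for $\lambda\in[0,1]$, put mass $1/m$ on each common example, $(1-\lambda)/m$ on the example specific to $S$, and $\lambda/m$ on the one specific to $S'$. Run the booster on this distribution. Write $u_t=yh_t(x)$ and $z_t=yH_t(x)$, so that $\beta_t=a\,\mathbb E_\lambda[w(z_t)u_t]$.

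Since $w$ is $K$-Lipschitz and $aK\le1$,
$$\mathbb E_\lambda F(z_{t+1})\le\mathbb E_\lambda F(z_t)-\frac{\beta_t^2}{a}+\frac{K\beta_t^2}{2}\le\mathbb E_\lambda F(z_t)-\frac{\beta_t^2}{2a}.$$
Hence $\sum_t\beta_t^2\le2a$ and $\sum_{t\le T}|\beta_t|\le\sqrt{2aT}$.

Let a dot denote $\partial/\partial\lambda$, and define $\langle f,g\rangle_t=\mathbb E_\lambda[\,|w'(z_t)|\,fg\,]$. Then $\|u_t\|_t^2\le K$, and
$$\dot\beta_t=-a\langle u_t,\dot z_t\rangle_t+\zeta_t,\qquad|\zeta_t|\le2a/m,\qquad\dot z_{t+1}=\dot z_t+\dot\beta_tu_t .$$
For every $f$,
$$\|f-a\langle u_t,f\rangle_tu_t\|_t^2=\|f\|_t^2-a\big(2-a\|u_t\|_t^2\big)\langle u_t,f\rangle_t^2\le\|f\|_t^2 .$$
As in Bach (2010), the condition $|w''|\le B|w'|$ lets us compare curvatures at nearby points: $\|f\|_{t+1}\le e^{B|\beta_t|/2}\|f\|_t$. Therefore
$$\|\dot z_{t+1}\|_{t+1}\le e^{B|\beta_t|/2}\big(\|\dot z_t\|_t+2a\sqrt K/m\big).$$
Put $E=\exp(B\sqrt{aT/2})$. As $\dot z_1=0$, we get $\|\dot z_t\|_t\le2a\sqrt K(t-1)E/m$, and so
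$$|\dot\beta_t|\le\frac{2a}{m}\big(1+aK(t-1)\big)E.$$
Summing over $t\le T$ and integrating over $\lambda$ gives the bound. ∎

## B Two Lemmata for the Lower Bounds

▷ **Paired samples.** Our samples consist of one *target*, on which $S$ and $S'$ differ, and $(m-1)/2$ *pairs* $\{(x,+1),(-x,-1)\}$. The *sign* of an example on attribute $t$ is $yx_t$. The two members of a pair have the same signs and margins, and any choice of signs can be realized.

We take $h_t(x)=x_t$. Attribute $t$ does not affect earlier coefficients, so we may choose its signs after inspecting both runs up to round $t$.

The *mass* of a set of examples is its size divided by $m$. Its *weighted mass* is its total weight divided by $m$. Three disjoint sets of pairs, of mass $\mu$ each, are called *cells*. All pairs in a cell get the same signs, except on the attributes $g^\pm$ below. The remaining pairs form the *background*, whose contribution to $d_t$ is denoted $e_t$. Put
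$$\kappa=k/K,\qquad\eta=\kappa/1000,\qquad\tau=aK\mu,\qquad\nu=\frac1{2Km\mu}.$$
Note that $\tau\nu=a/(2m)$.

**Lemma 6 (amplification).** *Suppose that $b,r,R>0$, $p,q\in\mathbb R$ and a round $t_0$ satisfy the following.*

- *(A1) $\max\{b,r\}\le R$, $\ \tau R\le10^{-4}b$, and $200\nu/\kappa\le r\le1/(4K)$.*
- *(A2) The slopes of $w$ are at least $k$ within distance $2b+2r$ of $p$, and at most $\eta K$ within that distance of $q$. Also $q\le-b$ and $|p-q|\le R$.*
- *(A3) $P_{t_0}=0$. At round $t_0$, the target has the same nonpositive margin in both runs, and each cell has its margin within $3R$ of both $p$ and $q$.*
- *(A4) At each of the $n_0=\lceil21\log(r/\nu)/(\kappa\tau)\rceil$ rounds starting at $t_0$, the following holds as long as $P_t\le2r$ and all earlier $|d_s|\le b/1000$. For any signs of the cells and the target, the background can be given signs such that*
$$b/2\le\beta_t\le b,\qquad|e_t|\le\eta\,(|d_{t-1}|+\tau P_t).$$

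*Then signs can be chosen so that, at some round $t^*\le t_0+n_0$:*

1. *$r/7\le P_{t^*}\le2r$, and $|d_s|\le b/1000$ for all $s<t^*$.*
2. *There are signs on the cells for two attributes $g^+,g^-$ such that, whenever these attributes agree outside the cells, $\mathrm{edge}_{t^*}(g^+)-\mathrm{edge}_{t^*}(g^-)$ is at least $k\mu r/10$ on $S$ and at most $-k\mu r/10$ on $S'$.*

*At the rounds $t_0\le t<t^*$, the target has opposite signs in $S$ and $S'$.*

**Proof.** At round $t$, let $\delta_j$ be the margin of cell $j$ in the run on $S'$ minus its margin in the run on $S$. Let $D_j$ be the slope between these margins, taken to be any nearby slope if they coincide. Let $u_j$ be the sign of the cell. Give the target sign $u_0$ in $S$ and $-u_0$ in $S'$, and call its two margins $z_0,z'_0$. Then
$$d_t=e_t-a\mu\sum_{j=1}^3u_jD_j\delta_j-\frac am\,u_0\big(w(z_0)+w(z'_0)\big), \tag{3}$$
and the round adds $u_jd_t$ to $\delta_j$.

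Define
$$Q_t=P_t+3\nu,\qquad\Sigma_t=\sum_{j=1}^3(\delta_j+\nu).$$
Initially $\Sigma=Q=3\nu<r$. We will stop while $Q_t\le1.07r$.

*Bounds valid at every round.* By (3), $|d_t|\le|e_t|+3\tau P_t+4\tau\nu\le|e_t|+3\tau Q_t$. With (A4), induction gives
$$|e_t|\le5\eta\tau Q_t,\qquad|d_t|\le4\tau Q_t. \tag{4}$$
By (A1), $|d_t|\le4.28\,\tau R\le b/1000$, so (A4) remains available.

By (A3), $z_0+z'_0\le P_t\le1/(2K)$. Hence $w(z'_0)\ge w(-z_0)-1/2$, that is,
$$w(z_0)+w(z'_0)\ge1/2. \tag{5}$$

*Phases.* The rounds are grouped in phases, each starting with $\Sigma\ge Q/2$. Let $Q^\circ$ be the value of $Q$ at the start of a phase. Some cell has $\delta_j+\nu\ge Q^\circ/6$, and we renumber it as cell 1. Throughout the phase,
$$\delta_1+\nu\ge Q^\circ/6-(Q_t-Q^\circ). \tag{6}$$
The destination of cell 1 is $p$, and that of cells 2 and 3 is $q$. Positions always refer to margins in the run on $S$.

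*First part of a phase: moving the cells.* For $\lceil6R/b\rceil\le7R/b$ rounds, give each cell the sign that points toward its destination, and take $u_0=1$. Each cell starts within $3R$ of its destination and takes steps of length in $[b/2,b]$, so it ends within $b$. By (4) and (A1), $Q$ grows by a factor at most $e^{28\tau R/b}\le1.003$.

*Second part of a phase: amplifying.* While $Q_t<1.05\,Q^\circ$, take
$$u_0=u_1=-\sigma_t,\qquad u_2=u_3=\sigma_t.$$
Here $\sigma_t=-1$ if the sum of $\sigma_s\beta_s$ over the earlier rounds of this part is positive, and $\sigma_t=1$ otherwise. That sum stays in $[-b,b]$. Each cell therefore stays within $2b$ of its destination, and (A2) gives $D_1\ge k$ and $D_2,D_3\le\eta K$.

By (6), $\delta_1+\nu\ge Q_t/9$. Now (3), (4) and (5), together with $\tau\ge a\mu D_1$, give
$$\sigma_td_t\ \ge\ a\mu D_1\delta_1+\tau\nu-7\eta\tau Q_t\ \ge\ a\mu D_1(\delta_1+\nu)-7\eta\tau Q_t\ \ge\ \frac{\kappa\tau Q_t}{10}.$$
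So $\Sigma$ and $Q$ both increase by exactly $\sigma_td_t=|d_t|$. This part lasts at most $1+1/(2\kappa\tau)$ rounds. By (A1), the whole phase lasts at most $1/(\kappa\tau)$ rounds, and it ends with $1.05\,Q^\circ\le Q\le1.06\,Q^\circ$.

*The next phase can start.* Let $x\le0.003\,Q^\circ$ and $y\ge0.047\,Q^\circ$ be the increases of $Q$ in the two parts. Then $\Sigma$ increases by at least $y-3x\ge(x+y)/2$, so $\Sigma\ge Q/2$ again. Each cell is within $R+2b\le3R$ of both $p$ and $q$.

*Stopping.* Consider the first phase with $Q^\circ\ge r$, and let $t^*$ be the round that follows its first part. The number of phases begun is at most $2+21\log(r/(3\nu))\le21\log(r/\nu)$, so $t^*\le t_0+n_0$. We have $Q_{t^*}\le1.07r$, and (6) gives
$$\delta_1\ge(1/6-0.003)\,r-\nu\ge r/7.$$
Since $P_{t^*}\ge\delta_1$, claim 1 follows.

*The two final attributes.* Let $M$ and $M'$ be the weighted masses of cell 1 in the two runs at round $t^*$. Then $G=M-M'\ge k\mu r/7$.

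In the run on $S$, cells 2 and 3 have nonpositive margins, so their total weighted mass is at least $\mu\ge M$. Adding their pairs one at a time, we find a subset $A$ whose weighted mass on $S$ is within $1/m$ of $(M+M')/2$. By (A1), $1/m=2K\mu\nu\le0.07\,G$. By (A2), the weighted mass of $A$ differs between the runs by at most $2\mu\cdot\eta K\cdot2r\le0.03\,G$.

Give $g^+$ sign $+1$ on cell 1 and $-1$ on $A$. Give $g^-$ the opposite signs there, and let the two attributes agree elsewhere. Their edge difference is twice the difference between the weighted masses of cell 1 and of $A$. It is at least $0.8\,G$ on $S$ and at most $-0.8\,G$ on $S'$. This proves claim 2. ∎

**Lemma 7 (from edges to scores).** *In a paired sample, suppose that $|\mathrm{edge}_t(g)|\ge|\mathrm{edge}_t(\tilde g)|+\Gamma$ with $\Gamma\ge4/m$. Then*
$$\Phi_t(\tilde g)-\Phi_t(g)\ge\frac{m\Gamma^2}{32K}-\Delta.$$

**Proof.** Remove the target and keep all other weights. The gap between the absolute edges is still at least $\Gamma/2$. Let $W\in(0,1]$ be the remaining weighted mass. Because of the pairing, the two leaves of an attribute with edge $\theta$ have class weights $m(W\pm\theta)/4$, in opposite orders. Its score is therefore $mW\,L\big(\tfrac12+\tfrac{\theta}{2W}\big)$.

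The function $x\mapsto L(1/2+x)+x^2/(2K)$ is even and concave, hence nonincreasing in $|x|$. Writing $\theta,\tilde\theta$ for the two edges, the score difference is thus at least
$$\frac{m(\theta^2-\tilde\theta^2)}{8KW}\ge\frac{m\Gamma^2}{32K}.$$
By (2), restoring the target lowers this difference by at most $\Delta$. ∎

## C Proof of Theorem 2

We treat the general and kinked cases together. The drift is nondecreasing in $T$. We may therefore reduce $T$ so that $aT\le C_1\log^2m$ in the general case and $aT\le C_1\log m$ in the kinked case. Constants depend only on the loss and are chosen in this order: $c_1$ small, $C$ large, $c$ small, and $C_1$ large enough that a reduction of $T$ leaves the claimed minimum unchanged.

▷ **Parameters.** In both cases $b=a\gamma$, so that $Kb\le\gamma$.

*General case.* By regularity there are $p$, $r_0\le1/(4K)$ and $q\le-r_0$ such that the slopes are at least $k$ within $4r_0$ of $p$, and at most $\eta K$ within $4r_0$ of $q$. Set
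$$R=|p|+|q|+r_0,\qquad\gamma=\frac{c_1}{\sqrt{aT}},\qquad\mu=\frac{10^{-4}\gamma}{KR},\qquad n_1=\lfloor T/8\rfloor .$$

*Kinked case.* With $C_2=4(|z_*|+\ell)$, set
$$\gamma=\frac{C_2}{aT},\qquad r_0=\frac\gamma K,\qquad R=8r_0,\qquad\mu=c_1\le10^{-5},\qquad n_1=\Big\lfloor\frac{\ell T}{8C_2}\Big\rfloor .$$
Put $p$ and $q$ at distance $4r_0$ from $z_*$, on the steep and constant sides respectively. For large $C$ we have $8r_0\le\ell$ and $r_0\le1/(4K)$.

In both cases, round $\mu$ down to a multiple of $2/m$ and set
$$r=\min\{r_0,\ \nu e^{\kappa\tau n_1/21}\}.$$
Then $n_0\le n_1$. The product $\tau n_1$ has order $\sqrt{aT}$ in the general case and order $aT$ in the kinked case. Also $b\le r_0$, and each of $\gamma$, $\mu$ and $\mu r_0$ is $\Omega(1/\log m)$. So (A1) and (A2) hold for large $C$ and $m$.

Split the background into a *reserve* of mass $\mu_0=8\mu+4\gamma$, rounded up to a multiple of $2/m$, and a *bulk* containing the rest. The mass outside the bulk is $O(\mu+\gamma)$, which we can make as small as we like.

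▷ **Warm-up.** For the first $\lceil T/2\rceil$ rounds, the target has sign $-1$ in both samples, so the runs coincide. The cells are steered toward $p$. In the general case the reserve has sign $-1$. In the kinked case it is steered toward the center of the constant interval.

In the bulk, give sign $+1$ to the $j$ pairs of lowest margin and $-1$ to the others, with $j$ chosen so that $\beta_t\in[b/2,b]$. Such a $j$ exists as long as the bulk margins lie in $[-1/(4K),1/(4K)]$. Indeed, the bulk weights are then at least $1/4$. As $j$ increases, the edge goes from below $0$ to above $\gamma$, in increments of at most $4/m\le\gamma/2$.

We check by induction that the bulk margins stay in this range. Raising the lowest margins and lowering the others keeps all of them within $2b$ of one another, so their weights agree to within $2\gamma$. The bulk contributes $O(\mu+\gamma)$ to the edge in absolute value, so its mean sign is $O(\mu+\gamma)$. Over the warm-up, its mean margin thus moves by $O(bT(\mu+\gamma))$. This is $O(c_1^2)$ in the general case and $O(C_2(c_1+\gamma))$ in the kinked case. For small $c_1$ and large $C$, both this quantity and $2b$ are below $1/(8K)$, which closes the induction.

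The warm-up steps have total length at least $bT/4$. So the cells end within $b$ of $p$, and (A3) holds at $t_0=\lceil T/2\rceil+1$.

▷ **Position of the reserve.** The next $n_1$ rounds move any margin of the run on $S$ by at most $bn_1$.

- In the general case, the reserve stays at or below $-bT/8+2r_0=-c_1\sqrt{aT}/8+2r_0$ in both runs.
- In the kinked case, it stays within $b+\ell/8+2r_0\le\ell/2$ of the center of the constant interval in both runs.

In either case its margins are negative, so its weighted mass is at least $4\mu+2\gamma$. Its contribution to $|e_t|$ is zero in the kinked case. In the general case this contribution is at most $\eta\tau P_t/2$ for large $C$, because $\mu_0/\mu$ is bounded and the slopes vanish at $-\infty$.

▷ **Verifying (A4).** We neutralize the bulk by a rounding argument in the style of Beck and Fiala (1981). Let $\omega_i,\omega'_i$ be the weights of its $N$ pairs in the two runs. The polytope
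$$\Big\{u\in[-1,1]^N:\ \sum_iu_i\omega_i=0,\ \ \sum_iu_i(\omega'_i-\omega_i)=0\Big\}$$
contains $0$, and each of its vertices has at most two coordinates outside $\{-1,1\}$. Round a vertex to the nearest signs. The bulk then contributes at most $4/m$ to the absolute edge, and at most $4aKP_t/m\le\eta\tau P_t/2$ to $|e_t|$.

The cells, the target and the bulk contribute at most $3\mu+5/m$ to the absolute edge. Flipping the pairs of the reserve from $-1$ to $+1$ one at a time therefore takes the edge from below $0$ to above $\gamma$, in increments of at most $\gamma/2$. Some choice gives $\beta_t\in[b/2,b]$, so (A4) holds.

Lemma 6 now yields $t^*\le T$ with $P_{t^*}\ge r/7$. Since $\nu\ge1/(2Km)$, the definition of $r$ gives both bounds. ∎

## D Proof of Theorem 3

Use the construction of Appendix C with a number of rounds $T_0\le T$ for which $r=r_0$. We can take $aT_0$ of order $\log^2m$, or of order $\log m$ in the kinked case. Then $k\mu r/10=\Omega(1/\log m)$.

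Keep the attributes $1,\dots,t^*-1$, and add the attributes $g^\pm$ of Lemma 6 with sign $+1$ outside the cells. The reserve outweighs the cells, so both $g^+$ and $g^-$ have positive edge at round $t^*$ in both runs.

Let $\mathcal E$ be the event that StumpBoost uses $h_t(x)=x_t$ for all $t<t^*$. It has positive probability on both samples. This remains true with noisy clamped leaves, since a clamped Laplace variable has atoms at $-1$ and $1$.

Let $\mathcal E^\pm$ be the event that $\mathcal E$ occurs and the next split is $g^\pm$. By Lemma 7 and the bound on $\Delta$,
$$\frac{\Pr_S[\mathcal E^+]}{\Pr_S[\mathcal E^-]}\ge e^{X},\qquad\frac{\Pr_{S'}[\mathcal E^+]}{\Pr_{S'}[\mathcal E^-]}\le e^{-X},\qquad X=\Omega\Big(\frac{\varepsilon m}{T\Delta\log^2m}\Big).$$
Under $\varepsilon'$-DP these two ratios are within a factor $e^{2\varepsilon'}$ of each other. Hence $\varepsilon'\ge X$. ∎

## E Proof of Theorem 4

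Write $\Lambda=\Lambda(T,m)$. Outside the interval on which $w$ is constant, (1) gives
$$\frac{|w'(z)|}{w(z)}=\frac{\sqrt{\alpha^2+v^2}+v}{2(\alpha^2+v^2)}\le\frac1\alpha .$$
So the two weights of any common example are within a factor $e^{\Lambda/\alpha}$. By monotonicity and homogeneity of $\phi$, so are the two scores computed on the common examples alone. These scores are at most $m$, so they differ by at most $m\Lambda/\alpha$. Adding (2) proves part 1.

For part 2, recall that $K=1/(4\alpha)$ and $aK\le1/2$. If $T\le\log m$, Theorem 1 gives
$$m\Lambda/\alpha\le8\cdot(3/2)^T\le8m^{0.41}.$$
If $\alpha=1$ and $T\le0.4\log^2m$, it gives
$$m\Lambda\le T(4+T)\,e^{0.75\sqrt T}=O(m^{0.48}).$$
Both bounds are $o(\Delta)$. Given the earlier selections, each round is thus an exponential mechanism with privacy parameter $(1+o(1))\varepsilon/T$. Composing the $T$ rounds proves part 2.

Part 3 is Theorem 3 with $\Delta=\Theta(\sqrt m)$. ∎

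## F Proof of Theorem 5

We apply Lemma 6 with a background that is fixed in advance. Consecutive attributes are negatively correlated on it, so that a step on one attribute makes the next one the best.

▷ **Parameters.** Take $p,q,R$ and $r=r_0$ as in the general case of Appendix C. Let $D=-w'(0)\in(0,K]$, and set
$$n=\lceil C\log^2m\rceil,\qquad b=\frac{c_1}{\sqrt n},\qquad\gamma_0=\frac{3b}{4a},\qquad\varsigma=\frac{\eta Db}{10}.$$
Let $\mu$ be $c_2b$ rounded down to a multiple of $2/m$, where the constant $c_2>0$ satisfies $aKRc_2\le10^{-4}$ and $3c_2\le\eta D/20$. We choose $c_1\le1$ small and then $C$ large. Until these are fixed, the constants in $O(c_1b)$ and $O(b^2)$ depend only on the loss and $a$.

▷ **A distribution of signs.** Draw $U\in\{-1,1\}^n$ from the following mixture.

- With probability $1-2\eta$, the coordinates are independent. The mean of $U_1$ is $2(\gamma_0+\eta Db)/(1-2\eta)$, and the other means are $2\gamma_0/(1-2\eta)$.
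- With probability $\eta$, $U$ is uniform subject to $U_{s+1}=-U_s$ for all odd $s<n$.
- With probability $\eta$, $U$ is uniform subject to $U_{s+1}=-U_s$ for all even $s<n$.

For $\beta\in[-2b,2b]^n$, let $G_s(\beta)=\mathbb E[U_s\,w(\langle\beta,U\rangle)]$. With the conventions $\beta_0=b$ and $\beta_{n+1}=0$, we claim that
$$G_s(\beta)=\gamma_0-D(\beta_s-\eta\beta_{s-1}-\eta\beta_{s+1})+O(c_1b), \tag{7}$$
$$|\partial G_s/\partial\beta_j|\le\eta K\cdot\mathbf 1[\,|j-s|=1\,]+O(b^2)\qquad(j\ne s). \tag{8}$$

In each component of the mixture, $Z=\langle\beta,U\rangle$ is a sum $\sum_i\theta_i\xi_i$ of at most $n$ terms. The $\xi_i$ are independent signs with means $O(b)$, and $\theta_i=O(b)$. For any function $f$ and any $y$,
$$\mathbb E[\xi_if(y+\theta_i\xi_i)]=\frac{f(y+\theta_i)-f(y-\theta_i)}2+\mathbb E[\xi_i]\,\frac{f(y+\theta_i)+f(y-\theta_i)}2. \tag{9}$$

Apply (9) with $f=w$ and $y=Z-\theta_i\xi_i$, which is independent of $\xi_i$. We have $\mathbb E|y|=O(b^2n+b\sqrt n)=O(c_1)$. Since $w(0)=1/2$ and both $w'$ and $w''$ are bounded,
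$$\mathbb E[\xi_iw(Z)]=\tfrac12\mathbb E[\xi_i]-D\theta_i+O(c_1b).$$
Take $\xi_i=U_s$. Its coefficient is $\beta_s-\beta_j$ if $U_s$ is tied to a neighbor $U_j$, and $\beta_s$ otherwise. Averaging over the three components gives (7). The convention $\beta_0=b$ accounts for the larger mean of $U_1$.

For (8), note that $\partial G_s/\partial\beta_j=\mathbb E[U_sU_jw'(Z)]$. The coordinates $s$ and $j$ can be tied only if $|j-s|=1$, and then only in one component, of probability $\eta$. This gives the first term. In the other components they are independent. The operator in (9) commutes with differentiation, and it maps $f$ to a function of supremum norm $O(b)(\|f\|_\infty+\|f'\|_\infty)$. Applying it twice to $w'$ gives $O(b^2)$, because $w'$, $w''$ and $w'''$ are bounded.

▷ **A finite background.** Draw the sign vectors of the background pairs independently from this distribution. There are at least $m/4$ of them.

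The functions $U_sw(\langle\beta,U\rangle)$ and $U_sU_jw'(\langle\beta,U\rangle)$ are bounded, and they are $O(n)$-Lipschitz in $\beta$ for the supremum norm. A grid of mesh $b^2/n$ in $[-2b,2b]^n$ has $e^{O(n\log n)}$ points. By Hoeffding's inequality, a given empirical mean at a given grid point errs by more than $b^2$ with probability at most $2e^{-\Omega(mb^4)}$. Since $mb^4\gg n\log n$, some draw makes all these means accurate to $O(b^2)$, uniformly in $\beta$. Fix such a draw.

The background has mass $1-O(b)$. Its contribution to the edge of attribute $s$ therefore also satisfies (7) and (8). The cells and the target contribute at most $3\mu+1/m\le\varsigma/2+1/m$ in absolute value.

Now fix $c_1$ small enough. At any round $t$, in either run, provided the earlier coefficients lie in $[-2b,2b]$, we obtain
$$\big|\mathrm{edge}_t(x_s)-\gamma_0+D(\beta_s-\eta\beta_{s-1}-\eta\beta_{s+1})\big|\le\varsigma. \tag{10}$$
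Here $\beta_j$ is that run's coefficient for $1\le j<t$, with $\beta_0=b$ and $\beta_j=0$ for $j\ge t$. The bound holds whatever signs the cells and the target receive, including those not yet chosen.

▷ **Amplification.** Take $t_0=1$. Conditions (A1) to (A3) hold for large $m$. Since $aD\le1$, induction on (10) with $s=t$ gives $\beta_t\in[0.74b,0.76b]$. By (8) and the mean value theorem,
$$|e_t|\le a\eta K|d_{t-1}|+O(b^2)P_t\le\eta\,(|d_{t-1}|+\tau P_t)$$
for large $m$, because $\tau$ has order $b$.

Finally, $n_0=O(\log m/b)=O(\sqrt n\log m)$, which is less than $n$ once $C$ is large. So (A4) holds, and Lemma 6 gives a round $t^*\le n$.

Keep the attributes $g_s=x_s$ for $s<t^*$. Add $g^+$ and $g^-$, both with the background signs of attribute $t^*$. On both, give the target sign $+1$ in $S$ and $-1$ in $S'$. The target now has opposite signs in the two samples on every attribute. We realize this by keeping its observation and flipping its label.

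▷ **The order of selection.** In both runs, all coefficients before round $t^*$ lie in $[b/2,b]$. At a round $t\le t^*$, apply (10), counting both $g^+$ and $g^-$ as attribute $t^*$.

- For $s=t$, the edge is at least $\gamma_0+\eta Db/2-\varsigma=\gamma_0+4\varsigma$.
- For $s>t$, the edge is within $\varsigma$ of $\gamma_0$.
- For $s<t$, we have $0\le D(\beta_s-\eta\beta_{s-1}-\eta\beta_{s+1})\le b/a=4\gamma_0/3$, so the absolute edge is at most $\gamma_0+\varsigma$.

Thus $g_t$ leads by at least $3\varsigma$ at each round $t<t^*$. At round $t^*$, both $g^+$ and $g^-$ lead all other attributes by that amount. By Lemma 6, $g^+$ leads $g^-$ by $k\mu r/10$ on $S$, and $g^-$ leads $g^+$ by the same amount on $S'$. All these gaps are $\Omega(1/\log m)$, which proves part 2.

By Lemma 7, the corresponding score gaps are $\Omega(m/\log^2m)$. Given that the earlier selections are the intended ones, each other attribute is therefore selected with probability at most $\exp(-\Omega(\varepsilon m/(T\Delta\log^2m)))$. A union bound over $O(\log^2m)$ rounds and $O(\log^2m)$ attributes proves part 1. ∎
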